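# How concentrated can the conditional error distribution be in $L_1$-consistent kernel estimation of the density of residuals?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a random design regression model whose error has a density but may depend on the design variable. This density is estimated by splitting the sample and applying a kernel estimate with deterministic bandwidths to the residuals. Suppose that, given the design variable, the error lies in a union of $N(\delta)$ intervals of length $\delta$ for every $\delta\in(0,1]$, where $N$ is nonincreasing. Under standard conditions on the kernel, the bandwidths and the split, we find a sharp threshold in terms of the integral $\int_0^1 d\delta/(\delta N(\delta))$. If it diverges and the error has finite variance, then for every weakly universally consistent regression estimate there is a continuous regression function for which the limit superior of the $L_1$ error is almost surely 2, the largest possible value. If it converges, there is an error of this kind for which the density estimate is strongly $L_1$-consistent whenever the regression estimate is. In particular, consistency is possible when the conditional error distributions live on sets of Hausdorff dimension zero. We also give an explicit location-scale model with singular noise in which consistency holds.

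*AMS classification:* Primary 62G07; secondary 62G20, 28A80.

*Key words and phrases:* Density estimation, $L_1$ error, residuals, dependent errors, singular distributions, integral test.

## 1 Introduction

This paper asks how strongly the error of a regression model may depend on the design variable if its density is to be estimated from residuals. Let $(X,\epsilon),(X_1,\epsilon_1),(X_2,\epsilon_2),\dots$ be i.i.d. with values in $\mathbb R^d\times\mathbb R$. Throughout, $\mathbf E\{\epsilon|X\}=0$ and $\epsilon$ has a Lebesgue density $f$. The distribution of $X$ is denoted by $\mu$, and all functions are Borel measurable. For an unknown $m:\mathbb R^d\to\mathbb R$ we observe
$$\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\},\qquad Y_i=m(X_i)+\epsilon_i,$$
and we want to estimate $f$ in $L_1$.

Density estimates based on nonparametric residuals were studied by Ahmad (1992), Cheng (2002) and Efromovich (2005), among others. Devroye, Felber, Kohler and Krzyżak (2012) proved that if $X$ and $\epsilon$ are independent, then a kernel estimate applied to the residuals of any strongly consistent regression estimate is strongly $L_1$-consistent. They also gave a counterexample under dependence. In it $X$ is uniform on $[0,1]$, $\epsilon=\pm X$ with a fair sign, and a specially designed regression estimate leads to an asymptotic $L_1$ error of at least 1. Györfi and Walk (2012) obtained consistency without independence when $\epsilon$ has a conditional density given $X$; for rates see Györfi and Walk (2013). Bott, Devroye and Kohler (2013) considered general data with vanishing measurement errors. They showed that no estimate is always consistent in total variation, while the kernel estimate is consistent if the average measurement error is of smaller order than the bandwidth.

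These results leave a wide gap between conditional distributions on two points and conditional distributions with a density. One might expect that a conditional density is necessary if every consistent regression estimate is to be allowed. We show that it is not, and we determine how small the supports of the conditional distributions can be. Suppose that they can be covered by $N(\delta)$ intervals of length $\delta$, with $N$ nonincreasing. Divergence of $\int_0^1 d\delta/(\delta N(\delta))$ forces the worst asymptotic $L_1$ error to be 2, for errors with finite variance and every weakly universally consistent regression estimate. For every $N$ with a finite integral we construct an error for which consistency holds. Thus consistency is ruled out for $N(\delta)$ of order $\log\frac1\delta\,\log\log\frac1\delta$, and is possible for $N(\delta)$ of order $\log\frac1\delta\,(\log\log\frac1\delta)^{1+\alpha}$ with $\alpha>0$.

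The underlying question is geometric: can the members of a family of singular measures be translated into one small set? Besicovitch and Rado (1968) and Kinney (1968) did this for circles of all radii. In the opposite direction, Łaba and Pramanik (2011) and Shmerkin and Suomala (2022) proved maximal inequalities for random Cantor measures of dimension greater than $2/3$ and $1/2$, respectively, with a supremum over dilations. Our consistent example is a random Cantor measure of a similar type. Shmerkin and Yavicoli (2025) compare covering numbers with $\log(1/\delta)$ in a different problem, that of finding null sets which meet every affine copy of a given set. To our knowledge the integral test below is new.

Section 2 describes the estimates, Section 3 states the results, and the proofs are given in Section 4.

## 2 Definition of the estimates

We use the estimate of Devroye et al. (2012). Write $n=n'+n''$, let $m_{n'}$ be a regression estimate computed from $\mathcal D_{n'}$, and put
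$$\hat\epsilon_j=Y_{n'+j}-m_{n'}(X_{n'+j}),\qquad f_n(y)=\frac1{n''h_{n''}}\sum_{j=1}^{n''}K\Big(\frac{y-\hat\epsilon_j}{h_{n''}}\Big).$$
The kernel $K$ is always a square integrable density with compact support. The bandwidths and the split are deterministic and satisfy
$$h_n\to0,\qquad nh_n\to\infty,\qquad n'\to\infty,\qquad n''/\log n\to\infty. \tag{1}$$

Two notions of consistency of the regression estimate will be used. The first is
$$\int|m_n(x)-m(x)|\,\mu(dx)\to0\quad a.s. \tag{2}$$
The second is *weak universal consistency*: for every distribution of $(X,Y)$ with $\mathbf EY^2<\infty$, the expected squared $L_2$ error of $m_n$ with respect to the design distribution tends to zero. Suitably tuned partitioning, kernel and nearest neighbor estimates have this property; see Stone (1977) and Györfi et al. (2002).

## 3 Main results

For $g:\mathbb R^d\to\mathbb R$ let $Q_g$ be the distribution of $\epsilon+g(X)$, so that $Q_0$ has density $f$. We write $\|\cdot\|$ for the total variation norm, normalized to agree with the $L_1$ norm on densities. Define
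$$\Delta=\lim_{\eta\downarrow0}\ \sup_{|g|\le\eta}\|Q_g-Q_0\|\in[0,2],$$
where $|g|\le\eta$ means that $|g(x)|\le\eta$ for all $x$. This number depends only on the distribution of $(X,\epsilon)$. We begin by identifying it as the worst asymptotic error of $f_n$.

**Theorem 1.** *Let $f_n$ be as in Section 2.*

*(a) For every $m$ and every regression estimate satisfying (2),*
$$\limsup_{n\to\infty}\int|f_n(y)-f(y)|\,dy\le\Delta\quad a.s.$$

*(b) Assume $\mathbf E\epsilon^2<\infty$. Fix the kernel, the bandwidths, the split and any weakly universally consistent regression estimate. Then there is a continuous $m$ with $|m|\le1$ such that*
$$\limsup_{n\to\infty}\int|f_n(y)-f(y)|\,dy\ge\Delta\quad a.s.$$

Next we measure how concentrated $\epsilon$ is given $X$. Let $N:(0,1]\to\{2,3,\dots\}$ be nonincreasing. Given functions $a_{\delta,i}:\mathbb R^d\to\mathbb R$, consider the events
$$A_\delta=\Big\{\epsilon\in\bigcup_{i=1}^{N(\delta)}\big[a_{\delta,i}(X),\,a_{\delta,i}(X)+\delta\big]\Big\}\qquad(0<\delta\le1).$$
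On $A_\delta$, one of $N(\delta)$ guesses based on $X$ locates $\epsilon$ to within $\delta$. The following two theorems are our main result.

**Theorem 2.** *Assume that*
$$\int_0^1\frac{d\delta}{\delta\,N(\delta)}=\infty, \tag{3}$$
*and that $\liminf_{\delta\downarrow0}\mathbf P(A_\delta)\ge p$ for some choice of the functions $a_{\delta,i}$. Then $\Delta\ge2p$. In particular, $\Delta=2$ if $\mathbf P(A_\delta)\to1$.*

**Theorem 3.** *Assume that*
$$\int_0^1\frac{d\delta}{\delta\,N(\delta)}<\infty. \tag{4}$$
*Then there is a distribution of $(X,\epsilon)$ with the following properties:*

*(i) $X$ is uniform on $[0,1]$, $\epsilon$ is uniform on $[-1,1]$, and $\epsilon$ is conditionally symmetric about zero given $X$;*

*(ii) for suitable functions $a_{\delta,i}$ we have $\mathbf P(A_\delta)=1$ for all $\delta\in(0,1]$;*

*(iii) $\Delta=0$, so that $\int|f_n-f|\to0$ a.s. for every $m$ and every regression estimate satisfying (2).*

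Theorem 2 also leads to the value of $\Delta$ whenever the conditional distributions have no singular continuous part.

**Corollary 1.** *Let $a$ be the probability that $\epsilon$ is an atom of its conditional distribution given $X$. Let $s$ be the mass of the part of the distribution of $(X,\epsilon)$ that is singular with respect to the product of $\mu$ and Lebesgue measure. Then*
$$2a\le\Delta\le2s.$$

**Remark 1.** The case $s=0$ is the setting of Györfi and Walk (2012). In the counterexample $\epsilon=\pm X$ of Devroye et al. (2012) we have $a=1$, hence $\Delta=2$. By Theorem 1(b), their lower bound 1 can be raised to 2, and their special regression estimate can be replaced by any weakly universally consistent one. The regression function then depends on the estimate and on the bandwidths.

**Remark 2.** If $N(\delta)$ is of order $\log^2(1/\delta)$, then (4) holds, and the conditional distributions in Theorem 3 are carried by sets of Hausdorff dimension zero. In this case $s=1$ and $\Delta=0$.

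**Remark 3.** Condition (4) makes consistency possible but does not guarantee it. Let $X$ be uniform on $[0,1]$, let $S$ be a fair sign, and let $Z$ have any singular distribution with mean zero, all three independent. Put $\epsilon=SX+Z$. Following Devroye et al. (2012), take $g(x)=\eta\lfloor x/\eta\rfloor-x$. On $\{S=1\}$, the variable $\epsilon+g(X)$ lies in a countable union of null sets, so $\Delta\ge1$. Thus singular noise of any thickness can occur in an inconsistent example.

The conditional distributions in Theorem 3 depend on $x$ in an irregular way. Our last result shows that consistency without conditional densities also occurs in the usual heteroscedastic model $Y=m(X)+\sigma(X)Z$.

**Theorem 4.** *Let $X$, $S$ and $W$ be independent, where $S$ is a fair sign and $W$ takes values in $[1,2]$ and satisfies*
$$\sum_{k=1}^\infty k^{-1/4}\,\big|\mathbf Ee^{2\pi ikW}\big|<\infty. \tag{5}$$
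*Let $\sigma:\mathbb R^d\to(0,\infty)$ be such that $\sigma(X)$ has a density. Then $\epsilon=\sigma(X)S\sqrt W$ has a density, and $\Delta=0$. Condition (5) holds for the singular distribution on $[1,2)$ given by the Riesz product $\prod_{j\ge1}(1+\cos(2\pi\,32^jw))$.*

**Remark 4.** For $X$ uniform on $(0,1)$ and this singular $W$, the error $SX$ has $\Delta=2$, while the error $SX\sqrt W$ has $\Delta=0$. Both have singular conditional distributions. Theorem 2 applies to location-scale models, but we do not know whether it remains sharp within that smaller class.

## 4 Proofs

We use repeatedly that the norm of a finite signed measure $Q$ on $\mathbb R$ is the supremum of $\int\varphi\,dQ$ over Lipschitz functions $\varphi$ with $|\varphi|\le1$.

For a real function $q$ with $\iint|q(x,y)|\,dy\,\mu(dx)<\infty$, let $Q^q_g$ be the signed measure with density $y\mapsto\int q(x,y-g(x))\,\mu(dx)$.

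**Lemma 1.** *For every such $q$ we have $\sup_{|g|\le\eta}\|Q_g^q-Q_0^q\|\to0$ as $\eta\downarrow0$. Consequently,*
$$\Delta\le2\sup_{|g|\le1}\|Q_g-Q_g^q\|.$$

*Proof.* The first supremum is at most
$$\int\sup_{|t|\le\eta}\int|q(x,y-t)-q(x,y)|\,dy\,\mu(dx).$$
This tends to zero by the continuity of translations in $L_1$ and dominated convergence. The triangle inequality gives the second claim. □

### 4.1 Proof of Theorem 1

**Part (a).** The treatment of the stochastic term follows Devroye et al. (2012). Put $g_n=m-m_{n'}$, $h=h_{n''}$ and $K_h=h^{-1}K(\cdot/h)$. Given $\mathcal D_{n'}$, the residuals are i.i.d. with distribution $Q_{g_n}$, so
$$f_n^*:=\mathbf E\{f_n|\mathcal D_{n'}\}=K_h*Q_{g_n}.$$
Replacing $g_n$ by zero where $|g_n|>\eta$ changes $Q_{g_n}$ by at most $2\mu\{|g_n|>\eta\}$ in norm. Hence
$$\int|f_n^*-f|\le\sup_{|g|\le\eta}\|Q_g-Q_0\|+2\mu\{|g_n|>\eta\}+\int|K_h*f-f|.$$
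The second term tends to zero a.s. by (2), and the third tends to zero since $h\to0$. Letting $\eta\downarrow0$ gives $\limsup_n\int|f_n^*-f|\le\Delta$ a.s.

It remains to show that $V_n=\int|f_n-f_n^*|\to0$ a.s. For $R>2$ and large $n$, the Cauchy–Schwarz inequality on $[-R,R]$ and the compact support of $K$ give
$$\mathbf E\{V_n|\mathcal D_{n'}\}\le\Big(\frac{2R\int K^2}{n''h}\Big)^{1/2}+2\,\mathbf P\{|\epsilon|>R-2\}+2\mu\{|g_n|>1\}.$$
Since $R$ is arbitrary, $\mathbf E\{V_n|\mathcal D_{n'}\}\to0$ a.s. Changing one residual changes $V_n$ by at most $2/n''$. The bounded difference inequality of McDiarmid (1989), applied conditionally on $\mathcal D_{n'}$, therefore yields
$$\mathbf P\big\{V_n-\mathbf E\{V_n|\mathcal D_{n'}\}>t\big\}\le e^{-n''t^2/2}\qquad(t>0).$$
This is summable by (1), and the Borel–Cantelli lemma proves (a).

**Part (b).** We hide bad translations in a regression function that oscillates too fast to be learned. Randomization on small cells is a standard device for lower bounds; see Chapter 3 of Györfi et al. (2002).

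The *first step* removes the set $D$ of atoms of $\mu$. For $x\in D$, the conditional distribution of $\epsilon$ given $X=x$ is dominated by $Q_0/\mu\{x\}$, so it has a density $q(x,\cdot)$. Put $q(x,\cdot)=0$ for $x\notin D$. Then
$$Q_g-Q_{g\mathbf 1_{D^c}}=Q^q_g-Q^q_0.$$
By Lemma 1, $\Delta$ does not change if only functions $g$ vanishing on $D$ are allowed in its definition.

The *second step* turns bad translations into centered noise. Let $\gamma_k=2^{-k}$ and $\eta_1=1/2$. Given $\eta_k$, choose $g_k$ vanishing on $D$ with $|g_k|\le\gamma_k\eta_k$, and a Lipschitz function $\varphi_k$ with $|\varphi_k|\le1$, such that
$$\int\varphi_k\,d(Q_{g_k}-Q_0)>\Delta-\gamma_k.$$
Then choose $0<\eta_{k+1}\le\eta_k/2$ with $2\eta_{k+1}\mathrm{Lip}(\varphi_k)\le\gamma_k$.

Let $B_1,B_2,\dots$ be independent of each other and of $(X,\epsilon)$. Here $B_k=1$ with probability $1-\gamma_k$, and $B_k=-(1-\gamma_k)/\gamma_k$ otherwise. Then $\mathbf EB_k=0$ and $|B_kg_k|\le\eta_k$. The variable
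$$G_k=\sum_{j\ge k}B_jg_j(X)$$
is bounded and satisfies $\mathbf E\{G_k|X\}=0$. With probability at least $1-\gamma_k$ it is within $2\eta_{k+1}$ of $g_k(X)$. Therefore
$$\mathbf E\varphi_k(\epsilon+G_k)-\int\varphi_kf>\Delta-4\gamma_k. \tag{6}$$

Suppose for the moment that the data are i.i.d. copies of $(X,\tilde m(X)+\epsilon+G_k)$, with $\tilde m$ bounded. Their regression function is $\tilde m$. In expected absolute value, $\int\varphi_kf_n$ differs from an average of $n''$ independent copies of $\varphi_k(\epsilon+G_k)$ by at most
$$\mathrm{Lip}(\varphi_k)\Big(h_{n''}\int|u|K(u)\,du+\mathbf E\int|m_{n'}-\tilde m|\,d\mu\Big).$$
This tends to zero by weak universal consistency. By (6) and the law of large numbers, such data satisfy
$$\mathbf P\Big\{\int|f_n-f|\le\Delta-4\gamma_k\Big\}\to0\qquad(n\to\infty). \tag{7}$$

The *third step* constructs a random continuous function $m=\sum_ku_k$, independent of the sequence $(X_i,\epsilon_i)$. Assume that $u_1,\dots,u_{k-1}$ have been defined, each with finitely many possible realizations. Choose $n_k>n_{k-1}$, where $n_0=0$, so that at $n=n_k$ the probability in (7) is at most $\gamma_k$ for every realization $\tilde m$ of $u_1+\dots+u_{k-1}$.

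Choose a finite partition $\pi_k$ of $D^c$ into cells of $\mu$-measure at most $\gamma_k/n_k^2$. Attach to each cell $C$ a new independent copy $B_{k,C}$ of $B_k$. Let $v_k=B_{k,C}\,g_k$ on $C$, and $v_k=0$ on $D$. For each of the finitely many realizations of $v_k$, Lusin's theorem provides a continuous $u_k$ with
$$|u_k|\le\eta_k,\qquad\mu\{u_k\ne v_k\}\le\gamma_k/n_k.$$
This completes the recursion. The sum $m=\sum_ku_k$ is continuous, and $|m|\le1$.

The *fourth step* compares the data generated by $m$ with the data in (7). Fix $k$. For $j\ge k$ and $i\le n_k$, put $B_j^{(i)}=B_{j,C}$ if $X_i$ is the first design point in the cell $C\in\pi_j$. In all other cases let $B_j^{(i)}$ be a new independent copy of $B_j$. These variables are independent of each other, of the $(X_i,\epsilon_i)$, and of $u_1,\dots,u_{k-1}$. Hence, given $u_1,\dots,u_{k-1}$, the responses
$$Y_i^*=\sum_{j<k}u_j(X_i)+\epsilon_i+\sum_{j\ge k}B_j^{(i)}g_j(X_i)\qquad(i\le n_k)$$
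form data of the kind considered in (7).

We have $Y_i^*=Y_i$ for all $i\le n_k$ unless, for some $j\ge k$, two of these design points share a cell of $\pi_j$ or one of them lies in $\{u_j\ne v_j\}$. This has probability at most
$$\sum_{j\ge k}\Big(n_k^2\frac{\gamma_j}{n_j^2}+n_k\frac{\gamma_j}{n_j}\Big)\le4\gamma_k.$$
For the data generated by the random $m$ we thus obtain
$$\mathbf P\Big\{\int|f_{n_k}-f|\le\Delta-4\gamma_k\Big\}\le5\gamma_k.$$
By the Borel–Cantelli lemma and Fubini's theorem, almost every realization of $m$ has the property claimed in (b). □

### 4.2 Proof of Theorem 2

At each scale we mark the cells of a grid with random signs. We then translate the likely values of $\epsilon$ so that they see a slight excess of positive signs. The squared biases have a divergent sum, so the biases can be detected, as in the dichotomy of Kakutani (1948). The step for one scale is a second moment version of the soft covering argument of Wyner (1975).

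**Lemma 2.** *Let $\omega(s)$, $s\in\mathbb Z$, be independent fair signs. Let $I\subset\mathbb Z$ have at most $M$ elements, let $T\in\mathbb N$, and let $0<\beta\le1/2$. Given $\omega$, draw $\tau\in\{0,\dots,T-1\}$ with probabilities proportional to*
$$L(t)=\prod_{s\in I}\big(1+\beta\,\omega(s+t)\big).$$
*Then for every $s\in\mathbb Z$,*
$$\big|\mathbf E\,\omega(s+\tau)-\beta\,\mathbf 1_I(s)\big|\le M\big(e^{\beta^2M}/T\big)^{1/2}.$$

*Proof.* Put $\bar L=T^{-1}\sum_tL(t)$. We have $\mathbf EL(t)=1$ and
$$\mathrm{Cov}(L(t),L(t'))=(1+\beta^2)^{|(I+t)\cap(I+t')|}-1\le e^{\beta^2M}.$$
The covariance vanishes unless $t-t'\in I-I$, a set with at most $M^2$ elements. Hence $\mathrm{Var}\,\bar L\le M^2e^{\beta^2M}/T$.

Let $R=\mathbf E\{\omega(s+\tau)|\omega\}$. Then $|R|\le1$ and
$$\mathbf E\{\bar LR\}=\frac1T\sum_t\mathbf E\{L(t)\,\omega(s+t)\}=\beta\,\mathbf 1_I(s).$$
Therefore $|\mathbf ER-\beta\mathbf 1_I(s)|\le\mathbf E|1-\bar L|\le(\mathrm{Var}\,\bar L)^{1/2}$. □

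The *first step* of the proof of the theorem fixes the parameters. For $l\ge1$ put
$$\delta_l=2^{-4^l},\qquad T_l=\delta_l^{-1/2},\qquad M_l=2N(\delta_l),\qquad\beta_l=\min\Big\{\frac12,\Big(\frac{\log T_l}{2M_l}\Big)^{1/2}\Big\}.$$
Since $N$ is nonincreasing,
$$\int_{\delta_{l+1}}^{\delta_l}\frac{d\delta}{\delta N(\delta)}\le\frac{3\cdot4^l\log2}{N(\delta_l)},$$
so (3) gives $\sum_l4^l/M_l=\infty$. Let $\Lambda=\{l:M_l\le8^l\}$. The indices outside $\Lambda$ contribute a finite amount to this sum. As $\log T_l=4^l(\log2)/2$, it follows that
$$\sum_{l\in\Lambda}\beta_l^2=\infty. \tag{8}$$
For $l\in\Lambda$, the bound of Lemma 2 with parameters $M_l,T_l,\beta_l$ is at most $e_l:=8^lT_l^{-1/4}$, and $\sum_le_l<\infty$.

Let $C_l$ be the set of $y\in\mathbb R$ for which the fractional part of $y/\delta_l$ is at least $1-2\delta_l$. It meets each interval $[j,j+1)$, $j\in\mathbb Z$, in measure $2\delta_l$. Hence $\bigcup_{l\ge l_0}C_l$ decreases to a Lebesgue null set as $l_0\to\infty$.

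Fix $\theta\in(0,1)$ and $\eta>0$. Because $\epsilon$ has a density, we can choose $l_0$ such that
$$2\delta_{l_0}^{1/2}\le\eta,\qquad\mathbf P\Big\{\epsilon\in\bigcup_{l\ge l_0}C_l\Big\}\le\theta,\qquad\mathbf P(A_{\delta_l})\ge p-\theta\quad(l\ge l_0). \tag{9}$$
By (8) there is a finite set $\Lambda_0\subset\Lambda\cap[l_0,\infty)$ such that $b=\sum_{l\in\Lambda_0}\beta_l^2$ satisfies
$$b\ge\theta^{-3},\qquad\sum_{l\ge1}e_l\le\theta b.$$
From now on, scale indices range over $\Lambda_0$.

The *second step* constructs a random function $g$. Let $I_l(x)$ be the set of integers $s$ for which $[s\delta_l,(s+1)\delta_l)$ meets one of the intervals $[a_{\delta_l,i}(x),a_{\delta_l,i}(x)+\delta_l]$. It has at most $M_l$ elements.

Take sign sequences $\omega_l$ as in Lemma 2 and uniform random variables $U_l$, all independent of each other and of $(X,\epsilon)$. In increasing order of $l$, define the integer
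$$k_l(x)=\delta_l^{-1}\sum_{j<l}\delta_j\tau_j(x),$$
and draw $\tau_l(x)$ as in Lemma 2, with signs $\omega_l$, set $I_l(x)+k_l(x)$ and parameters $T_l,\beta_l$. The draw is made by inverting the conditional distribution function at $U_l$, so all these objects are jointly measurable. Put
$$g(x)=\sum_l\delta_l\tau_l(x).$$
Since $\delta_l\tau_l\le\delta_l^{1/2}$, we have
$$0\le g\le\eta,\qquad0\le\sum_{j>l}\delta_j\tau_j\le2\delta_l^2. \tag{10}$$

The *third step* separates $Q_g$ from $Q_0$ by means of
$$\Phi(y)=\frac1b\sum_l\beta_l\,\omega_l(\lfloor y/\delta_l\rfloor).$$
The signs are independent of $\epsilon$, so $\mathbf E\Phi(\epsilon)^2=1/b$ and
$$\mathbf P\{\Phi(\epsilon)>\theta\}\le\theta. \tag{11}$$
Define
$$\xi_l=\omega_l\big(\lfloor\epsilon/\delta_l\rfloor+k_l(X)+\tau_l(X)\big),\qquad\chi_l=\mathbf 1\{\lfloor\epsilon/\delta_l\rfloor\in I_l(X)\}.$$
Let $\bar\xi_l$ be the conditional expectation of $\xi_l$ given $X$, $\epsilon$ and $(\omega_j,U_j)_{j<l}$. Under this conditioning $k_l(X)$ is fixed and $(\omega_l,U_l)$ keeps its distribution. Lemma 2 thus gives $|\bar\xi_l-\beta_l\chi_l|\le e_l$. Consequently,
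$$\frac1b\sum_l\beta_l\xi_l\ge\Gamma_1+\Gamma_2-\theta,$$
where
$$\Gamma_1=\frac1b\sum_l\beta_l^2\chi_l,\qquad\Gamma_2=\frac1b\sum_l\beta_l(\xi_l-\bar\xi_l).$$
We have $0\le\Gamma_1\le1$, and $\mathbf E\Gamma_1\ge p-\theta$ by (9). Hence $\mathbf P\{\Gamma_1>3\theta\}\ge p-4\theta$. The variables $\xi_l-\bar\xi_l$ are martingale differences with variance at most 1. Hence $\mathbf E\Gamma_2^2\le1/b$ and $\mathbf P\{|\Gamma_2|>\theta\}\le\theta$.

If $\epsilon\notin C_l$, then (10) shows that the translations at finer scales do not change the cell at scale $\delta_l$. In that case $\xi_l=\omega_l(\lfloor(\epsilon+g(X))/\delta_l\rfloor)$. Using (9) once more, we get
$$\mathbf P\{\Phi(\epsilon+g(X))>\theta\}\ge p-6\theta. \tag{12}$$

By (11), (12) and Fubini's theorem, some realization of $(\omega_l,U_l)_l$ satisfies
$$Q_g\{\Phi>\theta\}-Q_0\{\Phi>\theta\}\ge p-7\theta.$$
For this realization $|g|\le\eta$ and $\|Q_g-Q_0\|\ge2p-14\theta$. Since $\eta$ and $\theta$ were arbitrary, $\Delta\ge2p$. □

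### 4.3 Proof of Corollary 1

Let $q$ be the density of the absolutely continuous part of the distribution of $(X,\epsilon)$. Then $Q_g-Q_g^q$ is a nonnegative measure of mass $s$ for every $g$, and Lemma 1 gives $\Delta\le2s$.

Enumerate the rationals in $(0,1)$ as $r_1,r_2,\dots$. Let $a_{\delta,i}(x)$ be the lower conditional $r_i$-quantile of $\epsilon$ given $X=x$. Every conditional atom is one of these quantiles. With $N(\delta)=2+\lfloor\log(1/\delta)\rfloor$ we therefore have $\liminf_{\delta\downarrow0}\mathbf P(A_\delta)\ge a$. This $N$ satisfies (3), and Theorem 2 gives $\Delta\ge2a$. □

### 4.4 Proof of Theorem 3

The *first step* is the construction. In this proof let $\delta_l=2^{1-2^l}$ for $l\ge0$. Put $M_0=1$, and for $l\ge1$ let $M_l$ be the largest number in $\{1,2,4,\dots\}$ with $2M_l\le N(\delta_{l-1})$. Then $M_{l-1}$ divides $M_l$, and $M_l>N(\delta_{l-1})/4$. Since
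$$\int_{\delta_l}^{\delta_{l-1}}\frac{d\delta}{\delta N(\delta)}\ge\frac{2^{l-1}\log2}{N(\delta_l)},$$
condition (4) implies
$$\sum_l2^l/M_l<\infty. \tag{13}$$

Consider the rooted tree in which each vertex at level $l-1$ has $M_l/M_{l-1}$ children. Its $l$-th level $\mathcal V_l$ has $M_l$ vertices. Give each $v\in\mathcal V_l$, $l\ge1$, a label $\zeta_v$ that is uniform on
$$\{0,\delta_l,2\delta_l,\dots,\delta_{l-1}-\delta_l\},$$
with all labels independent. We realize the labels as functions of a single uniform variable $X$ on $[0,1]$, using disjoint blocks of its binary digits. Let $z_v$ be the sum of the labels on the path from the root to $v$, with $z_v=0$ at the root.

Independently of $X$, choose a path $v_0,v_1,\dots$ from the root by moving to a uniformly chosen child at each step. Then $v_l$ is uniform on $\mathcal V_l$. Let $S$ be a further independent fair sign, and put
$$Z=\sum_{l\ge1}\zeta_{v_l},\qquad\epsilon=SZ.$$
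Given the path, the labels along it are independent uniform digits of a mixed radix expansion. Hence $Z$ is uniform on $[0,1]$, and (i) follows.

Moreover, $z_{v_l}\le Z\le z_{v_l}+\delta_l$. For $\delta_l<\delta\le\delta_{l-1}$, the error therefore lies in one of $2M_l\le N(\delta)$ intervals of length at most $\delta$ that are determined by $X$. This proves (ii).

The *second step* bounds what the best translation can gain between two consecutive levels. Combining a martingale estimate with a net of parameters is familiar for random Cantor measures; see Shmerkin and Suomala (2022). To reach the exact condition (13), we apply this idea to logarithms of exponential averages.

Fix a Lipschitz function $\varphi$ with $|\varphi|\le1$ and a number $\lambda\in(0,1]$. Define
$$\psi_l(y)=\log\Big(\frac1{\delta_l}\int_0^{\delta_l}e^{\lambda\varphi(y+u)}\,du\Big),\qquad H_l(t)=\frac1{M_l}\sum_{v\in\mathcal V_l}\psi_l(t+z_v).$$
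For $v\in\mathcal V_l$ and fixed $y$ we have $\mathbf Ee^{\psi_l(y+\zeta_v)}=e^{\psi_{l-1}(y)}$. Condition on the labels at levels below $l$. The labels at level $l$ are independent, and every vertex at level $l-1$ has $M_l/M_{l-1}$ children. So the conditional expectation of $e^{M_lH_l(t)}$ is $e^{M_lH_{l-1}(t)}$, and for each fixed $t$,
$$\mathbf E\exp\big(M_l(H_l(t)-H_{l-1}(t))\big)=1. \tag{14}$$

Let $\mathcal T_l$ be the set of multiples of $\delta_l^2$ in $[-1,1]$. It has at most $3\delta_l^{-2}$ elements. Jensen's inequality and (14) give
$$\mathbf E\max_{t\in\mathcal T_l}\big(H_l(t)-H_{l-1}(t)\big)\le\frac{\log(3\delta_l^{-2})}{M_l}.$$
Differentiation shows that $|\psi_l'|\le(e^2-1)/\delta_l\le7/\delta_l$. Thus $H_l-H_{l-1}$ is Lipschitz with constant $14/\delta_l$, and
$$\mathbf E\sup_{|t|\le1}\big(H_l(t)-H_{l-1}(t)\big)\le r_l:=\frac{\log(3\delta_l^{-2})}{M_l}+14\delta_l. \tag{15}$$
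The numbers $r_l$ depend neither on $\varphi$ nor on $\lambda$. By (13), $R_L:=\sum_{l>L}r_l\to0$ as $L\to\infty$.

The *third step* compares $Z$ with a variable that has a conditional density. Let $U$ be uniform on $[0,1]$ and independent of everything else, and put $Z_L=z_{v_L}+\delta_LU$. Let $|g|\le1$. Since the path is independent of $X$,
$$\mathbf EH_l(g(X))=\mathbf E\psi_l(g(X)+z_{v_l}).$$
The value $\psi_l(y)$ lies between the minimum and the maximum of $\lambda\varphi$ on $[y,y+\delta_l]$. Hence this expectation tends to $\lambda\mathbf E\varphi(Z+g(X))$ as $l\to\infty$.

The supremum in (15) is inside the expectation, so we may substitute $t=g(X)$ although it depends on all the labels. Summing over $l>L$ yields
$$\lambda\,\mathbf E\varphi(Z+g(X))\le\mathbf E\psi_L(g(X)+z_{v_L})+R_L.$$
The lemma of Hoeffding (1963) states that $\log\mathbf Ee^{\lambda\xi}\le\lambda\mathbf E\xi+\lambda^2/2$ when $|\xi|\le1$. It gives
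$$\psi_L(y)\le\lambda\,\mathbf E\varphi(y+\delta_LU)+\lambda^2/2.$$
For $L$ so large that $R_L\le1/2$, take $\lambda=\sqrt{2R_L}$. We obtain
$$\mathbf E\varphi(Z+g(X))-\mathbf E\varphi(Z_L+g(X))\le\frac\lambda2+\frac{R_L}\lambda=\sqrt{2R_L}.$$
Replacing $\varphi$ by $\varphi(-\,\cdot)$ and $g$ by $-g$ gives the same bound for $-Z$ and $-Z_L$.

The variable $SZ_L$ has a conditional density $q$ given $X$, and $Q_g^q$ is the distribution of $SZ_L+g(X)$. Averaging over $S$ and taking the supremum over $\varphi$, we find
$$\sup_{|g|\le1}\|Q_g-Q_g^q\|\le\sqrt{2R_L}.$$
Lemma 1 gives $\Delta\le2\sqrt{2R_L}$ for all large $L$, so $\Delta=0$. Together with Theorem 1(a) this proves (iii). □

### 4.5 Proof of Theorem 4

The *first step* expands the distribution of $W$. Put $c_k=\mathbf Ee^{-2\pi ikW}$. By (5), $\sum_{|k|\le J}|c_k|=O(J^{1/4})$. The mass of $W$ modulo 1 at a point $w$ equals
$$\lim_{J\to\infty}\frac1{2J+1}\sum_{|k|\le J}c_ke^{2\pi ikw},$$
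so $W$ has no atoms. If $\psi$ is continuous on $[1,2]$, its Fejér means are bounded by $\sup|\psi|$ and converge to $\psi$ on $(1,2)$. Therefore
$$\mathbf E\psi(W)=\lim_{J\to\infty}\sum_{|k|\le J}\Big(1-\frac{|k|}J\Big)c_k\int_1^2\psi(w)e^{2\pi ikw}\,dw, \tag{16}$$
and each sum is bounded by $\sup|\psi|$.

Let $f_\sigma$ be the density of $\sigma(X)$. For $R>1$ put
$$B_R=\{x:\ 1/R\le\sigma(x)\le R,\ f_\sigma(\sigma(x))\le R\},$$
so that $\mu(B_R)\to1$ as $R\to\infty$. Define
$$q_k(x,y)=\mathbf 1_{B_R}(x)\,\frac{2y}{\sigma(x)^2}\,e^{2\pi iky^2/\sigma(x)^2}\,\mathbf 1\{\sigma(x)\le y\le\sqrt2\,\sigma(x)\},$$
$$F_{k,g}(y)=\int q_k(x,y-g(x))\,\mu(dx).$$

The *second step* shows that there is a constant $C_R$, depending only on $R$, with
$$\int|F_{k,g}(y)|\,dy\le C_R|k|^{-1/4}\qquad(k\ne0,\ |g|\le1). \tag{17}$$
For $x,x'\in B_R$, the product $q_k(x,y-g(x))\overline{q_k(x',y-g(x'))}$ vanishes outside an interval of values of $y$. On that interval it equals $A(y)e^{i\phi(y)}$, where $A$ is smooth and increasing with $0\le A\le8R^2$, and $\phi$ is a real polynomial of degree at most two with
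$$|\phi''|=4\pi|k|\,\big|\sigma(x)^{-2}-\sigma(x')^{-2}\big|\ge|k|\,|\sigma(x)-\sigma(x')|/R^3.$$
This second derivative does not depend on $g$.

Van der Corput's lemma states that $|\int_Ie^{i\phi}|\le8\kappa^{-1/2}$ on any interval $I$ on which $|\phi''|\ge\kappa>0$; see Stein (1993), Chapter VIII, Proposition 2. Integration by parts extends this to $|\int_IAe^{i\phi}|\le8\kappa^{-1/2}\sup_IA$. Integrating over $x$ and $x'$, we get
$$\int|F_{k,g}|^2\le64R^{7/2}|k|^{-1/2}\cdot R^2\int_0^R\!\!\int_0^R\frac{du\,dv}{|u-v|^{1/2}}.$$
The double integral is finite, and $F_{k,g}$ vanishes outside $[-1,\sqrt2R+1]$. The Cauchy–Schwarz inequality now gives (17).

The *third step* sums over $k$. Let $\varphi$ be bounded and continuous, and let $|g|\le1$. Apply (16) to $\psi(w)=\varphi(\sigma(x)\sqrt w+g(x))$, substitute $y=\sigma(x)\sqrt w+g(x)$, and integrate over $x\in B_R$. By dominated convergence, (5) and (17),
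$$\mathbf E\big\{\varphi\big(\sigma(X)\sqrt W+g(X)\big)\mathbf 1_{B_R}(X)\big\}=\sum_{k\in\mathbb Z}c_k\int\varphi F_{k,g},$$
and the series converges absolutely. The case $S=-1$ follows on replacing $\varphi$ by $\varphi(-\,\cdot)$ and $g$ by $-g$. Hence the real function
$$q(x,y)=\frac12\sum_{|k|\le J}c_k\big(q_k(x,y)+q_k(x,-y)\big)$$
satisfies
$$\sup_{|g|\le1}\|Q_g-Q_g^q\|\le\mu(B_R^c)+C_R\sum_{|k|>J}|c_k|\,|k|^{-1/4}.$$
The right side is arbitrarily small if first $R$ and then $J$ is chosen large. With $g=0$, this shows that $Q_0$ is a norm limit of absolutely continuous signed measures, so $\epsilon$ has a density. Lemma 1 then gives $\Delta=0$.

Finally, consider the Riesz product in the theorem. It defines a singular probability measure on the circle; see Zygmund (1959), Chapter V, §7. Its Fourier coefficient at $k=\sum_{j\ge1}e_j32^j$, a finite sum with $e_j\in\{-1,0,1\}$, equals $2^{-\sum_j|e_j|}$. All other coefficients vanish. The positive $k$ whose last nonzero digit is $e_J$ satisfy $k\ge32^J/2$, and their coefficients add up to $2^{J-2}$. The series in (5) is therefore at most
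$$\sum_{J\ge1}2^{J-2}\,(32^J/2)^{-1/4}\le\sum_{J\ge1}2^{-J/4}<\infty.\qquad\square$$
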